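# The Exact Order of Variational Regret in Stochastic Monotone Aggregative Games of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variational regret of a learning process is the sum of the gap function over the strategy profiles played in $K$ rounds. We study it for aggregative games with a Lipschitz monotone pseudogradient, gradient noise of bounded variance, and fixed total strategy dimension $d$. When gradients are sampled at the true aggregate, the minimax expected regret is $\Theta\big(\sqrt K(\log K)^{1-2^{-d}}\big)$. The lower bound holds for strictly monotone games with Gaussian noise. If the algorithm may choose the aggregate value at which it samples, the lower bound holds with $d$ replaced by the largest dimension of a single player. In particular, the $O(\sqrt K)$ variational regret stated by Lei, Yi and Li is attained by no algorithm. The upper bound is achieved over time-varying networks by players who know one another's strategy sets and aggregation maps and share gradient averages.

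**Key Words:** Aggregative Games, Variational Regret, Minimax Lower Bounds, Noisy Binary Search

## 1 Introduction

In an aggregative game, each cost depends on the player's own strategy and on a sum of contributions from all players. This structure allows equilibria to be computed over a network [2]. When the game is learned by playing it, every profile visited matters. Lei, Yi and Li [1] measure this by the variational regret. They state a bound of order $\sqrt K$ for distributed mirror descent in convex aggregative games. We ask what the best possible order is when the game is monotone.

The closest results concern a single output point. Foster et al. [3] show, through noisy binary search [4, 5], that making the gradient of a smooth convex function smaller than $\epsilon$ requires $\Omega(\epsilon^{-2}\log(1/\epsilon))$ samples. A version for monotone inclusions appears in [6]. Applied to a uniformly chosen round, the bound of [3] gives regret $\Omega(\sqrt{K\log K})$. The methods of [3, 7] find a small residual with $\tilde O(\epsilon^{-2})$ samples, and [8] treats constraints. Running such a method and then repeating its output guarantees regret $\tilde O(K^{2/3})$. For matrix games, [9] gives square-root bounds on the cumulative duality gap. Last-iterate guarantees for general monotone problems are studied in [10].

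Write $\Lambda_d(K)=\sqrt K(\log K)^{1-2^{-d}}$. Our contributions are as follows.

1) With sampling at the true aggregate, every algorithm has regret $\Omega(\Lambda_d(K))$ on some strictly monotone game. For $d\ge2$ this exceeds the bound implied by [3].
2) Every algorithm that does not use the horizon fails to have regret $O(\sqrt K)$ on some fixed strictly monotone game. This disproves the variational-regret bound in [1, Theorem 1 and Corollary 1].
3) For fixed $d$ and a fixed connectivity period, a cooperative distributed algorithm has regret $O(\Lambda_d(K))$ on all Lipschitz monotone games.

The exponent has a simple heuristic explanation. Suppose that reaching accuracy $\epsilon$ in dimension $p$ costs regret $c_p/\epsilon$. A search needs about $\log K$ measurements of precision $\epsilon$. Measuring at a point of gap $M\epsilon$ costs $M/\epsilon$, and finding such a point costs $c_{p-1}/(M\epsilon)$. Balancing gives $c_p=\sqrt{c_{p-1}}\log K$, and $\sqrt{Kc_d}=\Lambda_d(K)$.

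Section 2 formulates the problem. Section 3 presents the algorithm and the results, Section 4 proves them, and Section 5 concludes.

**Notations:** Norms are Euclidean, $[x]_j$ is the $j$-th coordinate of $x$, and $e_j$ is the $j$-th unit vector. We write $\mathbb B(o,r)$ for a closed ball and $\mathrm N_Y$ for the normal cone of $Y$. Throughout, $T=\log K$. The positive constants $c,C$ depend only on $d$ and may change from line to line.

## 2 Problem Formulation

### 2.1 Problem Statement

We use the model of [1]. Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ and has cost $f_i(x_i,\sigma(x))=\mathbb E[\psi_i(x_i,\sigma(x);\xi_i)]$, where $\sigma(x)=\sum_jh_j(x_j)\in\mathbb R^m$. Put $X=\prod_iX_i$ and $d=\sum_im_i$. The pseudogradient $\phi$ stacks the gradients of the costs in the players' own strategies. The gap and the variational regret are
$$G(x)=\max_{y\in X}\langle\phi(x),x-y\rangle,\qquad \mathrm{VR}_K=\sum_{k=1}^KG(x_k).$$

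In round $k$, player $i$ plays $x_{i,k}$ and observes $q_i(x_{i,k},z_{i,k};\xi_{i,k})$, where $q_i=\nabla_{x_i}\psi_i+\nabla h_i\nabla_\sigma\psi_i$. Under *exact sampling*, $z_{i,k}=\sigma(x_k)$. Under *free sampling*, the algorithm chooses $z_{i,k}$. The latter covers the method of [1], which samples at a local estimate of the aggregate. The sets $X_i$ and the maps $h_i$ are common knowledge, and the costs are unknown.

### 2.2 Assumptions

**Assumption 1.** *The union of the communication digraphs over any $B$ consecutive rounds is strongly connected.*

**Assumption 2.** *The set $X$ is convex and compact, with nonempty interior and diameter at most $1$. On $X$, the map $\phi$ is monotone and $1$-Lipschitz, and $\|\phi\|\le1$.*

**Assumption 3.** *The samples are unbiased, the noise is independent across rounds, and the players' variances sum to at most $1$.*

## 3 Algorithm Design and Main Results

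### 3.1 Subproblems and Prices

A *subproblem* is an operator $A=\phi+\ell+\mathrm N_Y$, where $Y\subseteq X$ is nonempty, convex and compact, and $\ell$ is a known affine monotone map. Its dimension is that of $Y$. It has a zero [11, Corollary 2.2.5]. For $x\in Y$, let $\operatorname{res}_A(x)=\operatorname{dist}(0,A(x))$. For $A=\phi+\mathrm N_X$ we have $G\le\operatorname{res}_A$.

A *batch* $(x,\eta)$ averages $\lceil\eta^{-2}\rceil$ samples of $\phi(x)$. We call $\eta$ its *parameter* and
$$(\operatorname{res}_A(x)+\eta)/\eta^2$$
its *$A$-price*.

A *node* is a pair $(o,r)$ with $o\in Y$ and $r>0$. It is *good* if $A$ has a zero in $\mathbb B(o,r/2)$. For a node and a hyperplane $H$, put
$$Y'=Y\cap\mathbb B(o,r),\qquad A'=\phi+\ell+\mathrm N_{Y'},\qquad A_H=\phi+\ell+\mathrm N_{Y'\cap H}.$$

### 3.2 Distributed Learning Algorithm

Let $A$ have dimension at most $p$. *Inspecting* a node with tolerance $\gamma$ produces one of three reports, which may be false.

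- **Reject:** the node is not good.
- **Child $o'$:** the node $(o',r/2)$ is good.
- **Flat $H$:** $\operatorname{res}_A\le C_0(\operatorname{res}_{A_H}+\gamma)$ on $Y'\cap H$.

Here $C_0\ge4$ is a constant, and a reported slice $Y'\cap H$ always has dimension less than $p$. Section 4 specifies the inspection and the other subroutines.

---

**Algorithm 1** $\mathrm{Solve}_p(A,\epsilon)$

If $p=0$, return the only point of $Y$.

*Initialize:* Set $\gamma=\epsilon/(24C_0)$. Put a root node $(o,2)$ on a stack.

*Iterate:* Inspect the top node $(o,r)$.

**Search.** On Reject, pop the node unless it is the root. On Child $o'$ with $r/2>\gamma$, push $(o',r/2)$.

**Finish.** On any other report, do the following with probability $1/T$. On Flat $H$, compute a candidate by a guarded run of $\mathrm{Solve}_{p-1}(A_H,\gamma)$ with $\kappa=2C_0$ (Lemma 3). On Child $o'$, compute it by Lemma 4. Return the candidate if a reliable measurement certifies $\operatorname{res}_A\le\epsilon$.

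---

The players run $\mathrm{Solve}_d(\phi+\mathrm N_X,\Lambda_d(K)/K)$ and then repeat its output until round $K$. Each player runs a copy of the program, using a random seed flooded by player 1. After each batch they flood their averages, which takes at most $NB$ rounds.

Backtracking under noise is due to Feige et al. [4]. The inspection uses accuracy certificates in the sense of [12]. Raising the precision only until a cut becomes possible follows [13].

### 3.3 Main Results

**Theorem 1.** *Fix $X$ as in Assumption 2, and let $h_i$ be the coordinate embeddings, so that $\sigma(x)=x$. There is $c_X>0$ such that the following holds for all large $K$. For every randomized algorithm, even one that pools all observations, some strictly monotone game with additive Gaussian noise satisfies Assumptions 2 and 3 and has*

*(a) $\mathbb E[\mathrm{VR}_K]\ge c_X\Lambda_d(K)$ under exact sampling;*

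*(b) $\mathbb E[\mathrm{VR}_K]\ge c_X\Lambda_{\max_im_i}(K)$ under free sampling.*

*Part (b) holds for arbitrary maps $h_i$.*

The game can also be chosen independently of the horizon.

**Corollary 1.** *In either case of Theorem 1, let $b_K>0$ be of smaller order than the stated bound. For every algorithm that does not use $K$, one such game has $\limsup_K\mathbb E[\mathrm{VR}_K]/b_K=\infty$.*

**Remark 1.** These games satisfy Assumptions 2–5 of [1]. Taking $b_K=\sqrt K$ therefore contradicts the variational-regret bound of [1, Corollary 1]. The argument in [1, Section 4.2] controls $\max_y\mathbb E\sum_k\langle\phi(x_k),x_k-y\rangle$, whereas $\mathrm{VR}_K$ takes a separate maximum in each round.

**Theorem 2.** *Under Assumptions 1–3, with exact sampling and a known horizon $K\ge3$, the scheme of Section 3.2 satisfies*
$$\mathbb E[\mathrm{VR}_K]\le C\Lambda_d(K)+CB(\log K)^C.$$

## 4 Proof of Main Results

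We may assume that $K$ is large. Section 4.2 is independent of Sections 4.1 and 4.3.

### 4.1 Preliminary Results

If the relative interiors of two convex sets meet, the normal cone of their intersection is the sum of their normal cones [14, Corollary 23.8.1]. This applies to $Y\cap\mathbb B(o,r)$. It also applies to $Y'\cap H$ when $Y'$ has points strictly on both sides of $H$.

**Lemma 1.** *At a good node, $\operatorname{res}_A\le4\operatorname{res}_{A'}$ on $Y'$.*

**Proof.** Only the case $\|x-o\|=r$ needs proof. An element of $A'(x)$ has the form $g'=g+\mu(x-o)/r$ with $g\in A(x)$ and $\mu\ge0$. For a zero $x^*\in\mathbb B(o,r/2)$ of $A$, monotonicity gives $\frac{3r}2\|g'\|\ge\langle g',x-x^*\rangle\ge\mu r/2$. Hence $\|g\|\le\|g'\|+\mu\le4\|g'\|$. □

The recursion below has depth $d$. Each level multiplies the accuracy by a factor between $1/C$ and $CT^2$. It also adds to $\ell$ a term bounded by $CT^3$ times the accuracy. Thus all accuracies that occur lie in $[1/K,K^{-1/3}]$, and $\|\ell\|\le1$ on $Y$. In particular, all residuals are at most $2$.

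Take the coordinatewise median of $Cq$ batches $(x,\eta/C)$ and project it onto the unit ball. By the Chebyshev and Hoeffding inequalities, the result is within $\eta$ of $\phi(x)$, except with probability $2^{-q}$. We call it an estimate of *precision* $\eta$ and *confidence* $q$. When correct, it determines every residual at $x$ to within $\eta$.

An estimate is *reliable* if $q\ge2\log_2K$. We analyze the process in which every incorrect reliable estimate is replaced by $\phi(x)$. Over $K$ rounds, this process differs from the real one with probability at most $1/K$. The expected regret therefore changes by at most $1$.

**Lemma 2.** *Let $a=\operatorname{res}_A(x)$, $\eta>0$ and $L,q\ge1$. A routine $\mathrm{Measure}(x,\eta,L,q)$ returns $(s,\tilde\phi)$ such that*
$$\max\{a,\eta\}\le s\le3(a+\eta),\qquad\|\tilde\phi-\phi(x)\|\le s/L,\tag{1}$$
*except with probability $2^{-q}\eta/(a+\eta)$. Its expected $A$-price is at most $CqL^2/\eta$, and its batch parameters are at least $\eta/(CL)$.*

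**Proof.** Put $\eta_k=2^k\eta$. Start from the least $k\ge0$ with $\eta_k\ge1$ and decrease $k$ one step at a time. At step $k$, compute an estimate $\hat a$ of $a$ with precision $\eta_k$ and confidence $q+k+6$. Stop if $\hat a\ge2\eta_k$ or $k=0$, and set $s=\hat a+\eta_k$. Then compute $\tilde\phi$ with precision $s/L$ and confidence $q+2+\lceil\log_2(s/\eta)\rceil$.

Let $j$ be the largest index with $\eta_j\le a/3$, or $j=0$ if there is none. Then $a+\eta\le7\eta_j$. Except with probability $2^{-q-j-5}$, all estimates with $k\ge j$ are correct. In that case the routine stops at some $k\ge j$, and $s$ satisfies (1). The final estimate then fails with probability at most $2^{-q-2}\eta/s$. These two probabilities sum to at most $2^{-q}\eta/(a+\eta)$.

When the estimates with $k\ge j$ are correct, the price is at most
$$C\sum_{k\ge0}\frac{q+k}{2^k\eta}+\frac{CL^2(q+\log(2s/\eta))}{s}\le\frac{CqL^2}{\eta}.$$
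In every case it is at most $CqL^2(a+\eta)/\eta^2$. This gives the expected price. □

Set $c_p=T^{2-2^{1-p}}$. Section 4.3 proves the following statement by induction on $p$. It is trivial for $p=0$.

$(\mathrm H_p)$ *On subproblems of dimension at most $p$, $\mathrm{Solve}_p(A,\epsilon)$ returns $x$ with $\operatorname{res}_A(x)\le\epsilon$. Its expected $A$-price is at most $Cc_p/\epsilon$, and its batch parameters are at least $\epsilon/C$.*

The next lemma runs a solver for one subproblem while paying the prices of another.

**Lemma 3.** *Assume $(\mathrm H_{p-1})$. Let $A_1$ be a subproblem of dimension less than $p$ on $Y_1\subseteq Y$, and fix a constant $\kappa\ge1$. A guarded run of $\mathrm{Solve}_{p-1}(A_1,\Gamma)$ returns $x\in Y_1$ with*
$$\operatorname{res}_{A_1}(x)\le\Gamma+\operatorname{res}_A(x)/\kappa.\tag{2}$$
*Its expected $A$-price is at most $Cc_{p-1}/\Gamma$, and its batch parameters are at least $\Gamma/C$. Here $C$ may depend on $\kappa$.*

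**Proof.** For $p=1$ no batch is requested. Let $p\ge2$, so that $c_{p-1}\ge T$. For a requested batch $(x,\eta)$, put
$$a=\operatorname{res}_A(x),\quad b=\operatorname{res}_{A_1}(x),\quad\eta'=\eta+\Gamma\le C\eta,\quad\varrho=\frac{a+\eta'}{b+\eta'}.$$
A *$\beta$-test* calls $\mathrm{Measure}(x,\eta',2\beta,q)$, computes the resulting estimate $\hat b$ of $b$, and passes if $s\le\beta(\hat b+\eta')$. When (1) holds, passing implies $\varrho\le4\beta$ and failing implies $\varrho>\beta/5$.

The request is handled by repeated *trials*. A trial performs a $100\kappa$-test with $q=1$. If it passes, the batch is executed with fresh samples. Otherwise, with probability $1/T$, a reliable $5\kappa$-test is performed. If that test fails too, the whole run stops and returns $x$. In all other cases a new trial begins. An early stop has $\varrho>\kappa$, so (2) holds however the run ends.

The tests in a trial have expected price at most $C/\eta$. If $\varrho\le400\kappa$, the $A$-price of the requested batch is at most $C$ times its $A_1$-price. If $\varrho>400\kappa$, a trial executes the batch with probability at most $\eta'/(a+\eta')$, which contributes at most $C/\eta$.

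It remains to sum $1/\eta$ over the trials. In each trial the first test satisfies (1) with conditional probability at least $1/2$. Such a trial either serves the request or stops the run with probability $1/T$. Therefore
$$\mathbb E\sum_{\text{trials}}\frac1\eta\le2\,\mathbb E\sum_{\text{requests}}\frac1\eta+\frac{CT}\Gamma\le\frac{Cc_{p-1}}\Gamma.\qquad\square$$

**Lemma 4.** *Given a node with $r\le\gamma$, one can compute a point at expected $A$-price at most $CT/\gamma$, using batch parameters at least $\gamma/C$. If the node is good, the point has $\operatorname{res}_A\le15\gamma$.*

**Proof.** Let $x^0$ be a zero of $\ell+\mathrm N_{Y'}$. Obtain $\tilde\phi^k$ by a reliable measurement at $x^k$ with $\eta=2^{-k}$ and $L=48$. Let $x^{k+1}$ be a zero of $\tilde\phi^k+\ell+\mathrm N_{Y'}$. Return the first $x^k$ with $2^{-k}\le\gamma$. The price bounds of Lemma 2 form a geometric sum.

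At a good node, Lemma 1 shows that $a_k=\operatorname{res}_A(x^k)$ satisfies $a_0\le4$ and
$$a_{k+1}\le4\|\tilde\phi^k-\phi(x^{k+1})\|\le(a_k+2^{-k})/4+8r.$$
Hence $a_k\le4\cdot2^{-k}+11r$. □

### 4.2 Proof of Theorem 1

We build a convex function with $d$ nested valleys. The position of each valley varies randomly with the preceding coordinates, so it must be found again whenever those coordinates move appreciably.

**Proposition 1.** *Let $f_0$ be convex and differentiable on $\mathbb R^d$, and minimal at every point of a cube $Q\subseteq X$ of side $2a$. For large $K$ there is a random smooth, strongly convex function $g$, minimized in $Q$, with the following properties. Uniformly in the randomness, $g$ and $\nabla g$ tend to zero locally uniformly as $K\to\infty$, and $\sup\|\nabla^2g\|\to0$. If $\phi=\nabla(f_0+g)$ and the observations are $\phi(x_k)+\xi_k$ with independent $\xi_k\sim\mathcal N(0,I/d)$, then every algorithm has*
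$$R:=\mathbb E[\mathrm{VR}_K]\ge ca\Lambda_d(K).$$

**Proof.** Translate so that $Q=[-a,a]^d$.

*Step 1: the function.* Put
$$\epsilon=\Lambda_d(K)/K,\qquad\gamma_j=\epsilon T^{\,j-1+2^{1-d}-2^{j-d}}\quad(1\le j\le d+1).$$
Then $\epsilon=\gamma_1\le\dots\le\gamma_d=\gamma_{d+1}\le\epsilon T^d$, and
$$\gamma_j^2/\gamma_{j+1}=T^j/(K\epsilon).\tag{3}$$
Let $n=\lfloor K^{1/(20\cdot2^d)}\rfloor$ and define
$$\ell_1=1,\qquad\rho_j=\ell_j^2/n,\qquad\delta_j=\rho_j/n^2,\qquad\ell_{j+1}=\delta_j/n^2.$$
Note that $\delta_j\ge n^{-5\cdot2^d}\ge K^{-1/4}$ for $j\le d$.

Let $\omega_j\ge0$ be a smooth function supported in $[-1,1]^{j-1}$ whose integer translates sum to one. Take independent uniform variables $\Theta_{j,v}\in[0,1]$ and set
$$\theta_j(x)=\rho_j\sum_{v\in\mathbb Z^{j-1}}\Theta_{j,v}\,\omega_j\big(([x]_1,\dots,[x]_{j-1})/\ell_j-v\big),\qquad r_j(x)=[x]_j-\theta_j(x).$$
For $j=1$, $\theta_1$ is a constant, uniform on $[0,\rho_1]$. The first and second derivatives of $\theta_j$ are bounded by $C/n$.

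Fix a smooth even convex $U$ with $U(0)=0$ and $U'(t)=1$ for $t\ge1$. Define
$$g_j=\gamma_j\delta_jU(r_j/\delta_j),\qquad g(x)=\sum_{j=1}^dg_j(x)+\frac{\epsilon}{2\sqrt n}\|x\|^2.$$
Then
$$\nabla g_j=\gamma_jU'(r_j/\delta_j)(e_j-\nabla\theta_j),\qquad-\frac{C\gamma_j}nI\preceq\nabla^2g_j\preceq\frac{C\gamma_j}{\delta_j}I.\tag{4}$$
So $g$ is strongly convex and has the stated limits. Also $g_j\ge0$ and $g(0)\le\sum_j\gamma_j/n=o(\epsilon/\sqrt n)$. Hence the minimizer of $g$ tends to $0$ and lies in $Q$.

Call $x$ a *$j$-hit* if $|r_j(x)|\le\delta_j$, and use the same term for a round in which $x$ is played. One of the weights in $\theta_j(x)$ is at least $2^{-d}$. Thus, for fixed $x$,
$$\mathbb P(x\text{ is a }j\text{-hit})\le C/n^2.\tag{5}$$
For $y\in Q$ we have $\langle\nabla f_0(x),x-y\rangle\ge0$. Moreover, $\langle\nabla g(x),x\rangle\ge-g(0)$. Taking $y=\pm ae_j$ gives $G(x)\ge a|\partial_jg(x)|-g(0)$. By (4), $G(x)\ge a\gamma_j/2$ unless $x$ is a $j$-hit. Therefore
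$$\mathbb E\,\#\{\text{rounds that are not }j\text{-hits}\}\le\frac{2R}{a\gamma_j}.\tag{6}$$

*Step 2: counting discoveries.* The following objects are used only in the analysis. Partition the space of the first $j-1$ coordinates into a grid of cubes of side $n\ell_j$. The cylinders over these cubes are the *$j$-blocks*. The *core* of a block consists of its points at distance more than $\ell_j$ from its boundary. On different cores, $\theta_j$ depends on disjoint sets of variables. For $j=1$ there is one block, equal to its core.

Under a uniformly random shift of the grid, a fixed point lies outside the cores with probability at most $2d/n$. Play does not depend on the shift. So we can fix a shift for which the expected number of rounds outside the cores is at most $2dK/n$.

Mark each round independently with probability $n/K$. A $j$-block *opens* after the first marked round that is a $j$-hit in its core. Let $\nu_j$ be the expected number of $j$-blocks that open, and put $\nu_{d+1}=0$. A round is *$j$-open* if it is played in the core of a $j$-block that has already opened. Each $j$-hit in an unopened core opens its block with probability $n/K$. Hence
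$$\mathbb E\,\#\{j\text{-hits that are not }j\text{-open}\}\le(K/n)(\nu_j+2d).\tag{7}$$

For $j<d$, give each $(j+1)$-block the sign of $r_j$ at one fixed point of that block, with $\operatorname{sign}0=1$. On the block, $r_j$ varies by at most $C\delta_j/n\le\delta_j$. So $U'(r_j/\delta_j)$ equals this sign at every point of the block that is not a $j$-hit.

*Step 3: a change of measure.* Fix $j$. A *script* $s=(J,Z)$ consists of a set $J$ of rounds and a finite sequence $Z$ of signs. The *true script* $S$ lists the rounds at which $j$-blocks open, and the signs of the opened $(j+1)$-blocks in order of opening. For $j=d$, its sequence is empty and no round is $(j+1)$-open.

For a fixed script $s$, define a law $\mathbb Q_s$ by keeping $\Theta$, the marks and the algorithm, and changing the observations. In round $k$, the term $\nabla g_j(x_k)$ of the mean is treated as follows.

- It is kept if $x_k$ shares the core of a $j$-block with some $x_t$, where $t\in J$ and $t<k$.
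- Otherwise it is replaced by $\gamma_jZ_le_j$ if the round is $(j+1)$-open, its block was the $l$-th to open, and $l\le|Z|$.
- In all other cases it is replaced by $0$.

Under $\mathbb Q_s$, condition on the algorithm's randomness, on all $\Theta_{j',v}$ with $j'\ne j$, and on the marks and observations before round $k$. Condition also on the level-$j$ variables of the cores visited at earlier rounds of $J$. The remaining variables are still independent and uniform, since no observation has used them.

The event $S=s$ requires every $k\in J$ to be a marked $j$-hit in a core not visited at an earlier round of $J$. By (5),
$$\mathbb Q_s(S=s)\le\big(C/(nK)\big)^{|J|}.$$
With the weights $w_s=n^{|J|}4^{-|Z|}$, it follows that
$$\mathbb E\Big[w_S\frac{d\mathbb Q_S}{d\mathbb P}\Big]=\sum_sw_s\,\mathbb Q_s(S=s)\le2(1+C/K)^K\le C.\tag{8}$$

Let $\Delta_k$ be the change of mean in round $k$ prescribed by the true script. It is determined by $\Theta$, $x_k$ and the earlier openings, so it is independent of $\xi_k$. The Gaussian likelihood ratio is
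$$\log\frac{d\mathbb Q_S}{d\mathbb P}=d\sum_k\Big(\langle\Delta_k,\xi_k\rangle-\tfrac12\|\Delta_k\|^2\Big).$$
Applying Jensen's inequality to (8) yields
$$\nu_j\log n\le C+\nu_{j+1}\log4+\frac d2\,\mathbb E\sum_k\|\Delta_k\|^2.\tag{9}$$

*Step 4: the recursion.* We always have $\|\Delta_k\|\le3\gamma_j$, and $\Delta_k=0$ in $j$-open rounds. In a $(j+1)$-open round that is not a $j$-hit, $\|\Delta_k\|\le C\gamma_j/n$.

For $j<d$, every other round is counted by (7) at level $j$, by (7) at level $j+1$, or by (6) at level $j+1$. For $j=d$, it is counted by (6) or (7) at level $d$. Since $K\gamma_j^2=o(n)$,
$$\mathbb E\sum_k\|\Delta_k\|^2\le o(1)(1+\nu_j+\nu_{j+1})+\frac{C\gamma_j^2R}{a\gamma_{j+1}}.$$
Combine this with (3), (9) and $\log n\ge cT$ to obtain
$$\frac{\nu_j}{T^{j-1}}\le C\Big(\frac1{T^j}+\frac{\nu_{j+1}}{T^j}+\frac R{aK\epsilon}\Big).$$
Iterating from $j=d$ down to $j=1$ gives $\nu_1\le C/T+CR/(aK\epsilon)$.

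The expected number of $1$-open rounds is at most $K\nu_1$. Counting the other rounds by (6) and (7) gives $1\le\nu_1+o(1)+2R/(aK\epsilon)$. Hence $R\ge caK\epsilon$. □

To prove Theorem 1(a), take $f_0=0$ and let $\psi_i=g(\sigma)+\langle\xi_i,x_i\rangle$. The pooled observation is $\nabla g(x_k)+\xi_k$, and some realization of $g$ has expected regret at least $R$.

For (b), apply Proposition 1 to the strategy set of a player $i$ of largest dimension, with $\psi_i=g(x_i)+\langle\xi_i,x_i\rangle$. Give every other player $j$ the cost $\frac14\|x_j-\bar x_j\|^2$, where $\bar x_j\in X_j$ is fixed. No observation depends on the sampled aggregate, and $G$ is at least the gap of player $i$. □

**Remark 2.** For two scalar players, (a) also holds with $\sigma=x_1+x_2$. Use the costs $g(x_1,\sigma-x_1)$ and $g(\sigma-x_2,x_2)$. The minimax order for such games under exact sampling is thus $\sqrt K(\log K)^{3/4}$.

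**Proof of Corollary 1.** We treat (a). Case (b) is the same on $X_i$. Let $\mathcal C$ be the set of convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient whose minimum is $0$ and is attained in $X$. It is a compact metric space under locally uniform convergence of functions and gradients. Each $f\in\mathcal C$ defines a game as above.

For fixed $K$, the expected regret is continuous in $f$, because the noise is Gaussian. So for each integer $l\ge1$ the following sets are closed:

- the $f$ with $\mathbb E[\mathrm{VR}_K]\le lb_K$ for all $K\ge l$;
- the $f$ with $\langle\nabla f(x)-\nabla f(y),x-y\rangle=0$ for some $x,y\in X$ with $\|x-y\|\ge1/l$.

Given $f\in\mathcal C$ and $0<t<1$, put $f_0=(1-t)\min_{\|u\|\le t}f(\cdot+u)$. This function is convex, has $(1-t)$-Lipschitz gradient, and vanishes on a cube in $X$. It tends to $f$ as $t\to0$. By Proposition 1, for large $K$ some $f_0+g-\min g$ belongs to $\mathcal C$, is close to $f_0$, and lies in neither set. Both sets are therefore nowhere dense. Baire's theorem gives an $f$ outside all of them. □

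### 4.3 Proof of Theorem 2

Assume $(\mathrm H_{p-1})$ and put $M=\sqrt{c_{p-1}}$. Then $1\le M\le T$ and $c_p=TM$.

**Proposition 2.** *Any node can be inspected at expected $A$-price at most $CM/\gamma$, with batch parameters at least $\gamma/C$, so that the report is true with probability at least $3/4$.*

**Proof.** Let $w=r/(40\sqrt d)$. For a coordinate $j$ and a threshold $t$, we construct a *comparison*. It answers Reject, Flat, or one of the following.

- Right: all zeros $z$ of $A'$ have $[z]_j>t-2w$.
- Left: all zeros $z$ of $A'$ have $[z]_j<t+2w$.

If $[u]_j\ge t-w$ on $Y'$, answer Right. Otherwise, if $[u]_j\le t+w$ on $Y'$, answer Left. In the remaining case, put
$$W=\{u\in\mathbb B(o,r):|[u]_j-t|\le w\}.$$
In Steps 1–4 we suppose that (1) holds for the measurement in every call of Step 1.

*Step 1: one cut.* Given $y\in W$ and a *level* $\delta\ge\gamma$, put $\Gamma=M\delta$, $\lambda=M\Gamma/r$ and $H=\{u:[u]_j=[y]_j\}$. Apply Lemma 3 to $A_H+\lambda(\cdot-y)$, with a large constant $\kappa$, to obtain $x$. Then call $\mathrm{Measure}(x,\Gamma,\kappa M,q)$. The expected price is at most $CqM/\delta$.

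Choose $\mathbf n\in\mathrm N_{Y'}(x)$ and $\tau\in\mathbb R$ to minimize $\|\tilde g+\lambda(x-y)-\tau e_j\|$, where $\tilde g=\tilde\phi+\ell(x)+\mathbf n$. Let $g=\phi(x)+\ell(x)+\mathbf n\in A'(x)$. By (1) and (2),
$$g=\lambda(y-x)+\tau e_j+\zeta,\qquad\|\zeta\|\le\Gamma+3s/\kappa.\tag{10}$$

At a good node, Lemma 1 gives $s\le12\|g\|+3\Gamma$, and hence $s\le24(\|\tilde g\|+\Gamma)$. If this last inequality fails, answer Reject. Otherwise $s\le48(\|g\|+\Gamma)$.

Every zero $z$ of $A'$ lies in $\mathbb B(o,r)$ and satisfies $\langle\tilde g,x-z\rangle\ge-2rs/\kappa$. If these two conditions imply Right or Left, give that answer. Otherwise some $z$ satisfying them has $\tau[z-x]_j\ge|\tau|w$. Substituting (10) gives
$$|\tau|w\le2r\big(\lambda\|x-y\|+\|\zeta\|+2s/\kappa\big).$$

Put $\chi=1+M\|x-y\|/r$, so that $\lambda\|x-y\|=(\chi-1)\Gamma$. We have shown that $\|g\|\le C(\chi\Gamma+s/\kappa)$, with $C$ independent of $\kappa$. For $\kappa$ large enough, this gives $\|g\|+s\le C\chi\Gamma$ and then $\|\zeta\|\le(\chi+3)\Gamma/2$. Since $[x]_j=[y]_j$, we conclude that
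$$\|g\|\le C\chi M\delta,\qquad\|g-\tilde g\|\le\chi\delta,\qquad\langle g,y-x\rangle\ge\tfrac12(\chi-1)(\chi-5)\delta r.\tag{11}$$

Set $C_1=30(4d+5)$ and fix one of the two vectors $v=\pm(3C_1\gamma r/w)e_j$. The *cut* is the known affine function
$$\Phi(u)=\langle\tilde g+v,x-u\rangle+3\chi\delta r.$$
On $W$ it satisfies
$$\chi\delta r\le\Phi(u)-\langle g+v,x-u\rangle\le5\chi\delta r.\tag{12}$$
By (11), $\Phi(y)\le30\delta r$, and $\Phi(y)\ge0$ forces $\chi\le16$. Let $z_v$ be a zero of $\phi+\ell+v+\mathrm N_{Y'\cap W}$. Monotonicity and (12) give
$$\Phi(z_v)\ge\chi\delta r.\tag{13}$$

*Step 2: shrinking a body.* Start with $P=W$ and proceed in passes. By John's theorem, $P$ contains an ellipsoid $E$ whose $d$-fold dilate about its center contains $P$. Choose $d+1$ points in the half-size dilate of $E$ that span a simplex of volume at least $c\operatorname{vol}P$.

For $k=\lceil\log_2M\rceil,\dots,0$, compute cuts of level $2^k\gamma$ at these points. Call a cut *effective* if $\{\Phi<0\}$ contains at least a fraction $(8d)^{-d}$ of the volume of $P$. At the first effective cut, replace $P$ by $P\cap\{\Phi\ge0\}$ and start a new pass. Stop when a pass has no effective cut.

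Consider an ineffective cut at $y$, in coordinates where $E$ is the unit ball. If $\Phi(y)<\|\nabla\Phi\|/4$, then $\Phi$ would be negative on a ball of radius $1/8$ in $E$, and the cut would be effective. So $\Phi(y)\ge\|\nabla\Phi\|/4$, which implies
$$\chi\le16,\qquad\max_P\Phi\le(4d+5)\Phi(y)\le C_1\delta r.\tag{14}$$

*Step 3: few cuts have a low level.* By (11)–(13), every cut satisfies $\Phi\ge-CM\Phi(z_v)$ on $W$. Thus $P$ always contains $z_v+(W-z_v)/(CM)$, and there are at most $C\log(2M)$ passes.

Now suppose that in some pass, with body $P_0$, all $d+1$ cuts of level $\delta$ are ineffective. Take one of them, and mark the data of any later cut with primes. Since $y'\in P_0$, monotonicity, (11), (12) and (14) give
$$\begin{aligned}\Phi'(y)&\ge\langle g'+v,x'-x\rangle+\langle g',x-y\rangle\\&\ge\langle g+v,y'-x\rangle+\langle g,x'-y'\rangle+\langle g',x-y\rangle\\&\ge-C\chi'(\delta+\delta')r\ \ge\ -C(\delta/\gamma)\,\Phi'(z_v).\end{aligned}$$
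The last step uses (13) and $\delta,\delta'\ge\gamma$. All later bodies therefore contain the simplex of this pass, shrunk toward $z_v$ by the factor $c\gamma/\delta$. Their volumes are at least $c(\gamma/\delta)^d\operatorname{vol}P_0$, so at most $C\log(2\delta/\gamma)$ passes remain.

Below the top level, a pass reaches level $2^k\gamma$ only if all its cuts of level $2^{k+1}\gamma$ are ineffective. Hence, for every $k$, at most $C_2(k+1)$ cuts have level $2^k\gamma$, where $C_2$ is a constant.

*Step 4: the answer.* When the passes stop, every $u\in W$ has $\Phi(u)\le C_1\gamma r$ for some recorded cut. By the minimax theorem, a convex combination of the cuts is at most $C_1\gamma r$ on $W$. Let $\alpha_l$ be its weights, and let $x^l,g^l$ be the data of the cuts. By (12),
$$\sum_l\alpha_l\langle g^l+v,x^l-u\rangle\le C_1\gamma r\qquad(u\in W).\tag{15}$$
Put $\bar x=\sum_l\alpha_lx^l$. By monotonicity, the affine function $u\mapsto\sum_l\alpha_l\langle g^l,x^l-u\rangle$ is nonnegative at $\bar x$ and at every zero of $A'$.

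First run Steps 1–3 with $v$ a positive multiple of $e_j$, and suppose that $[\bar x]_j\ge t-w/2$. If a zero $z$ of $A'$ had $[z]_j\le t-w$, the segment $[\bar x,z]$ would contain a point $u\in W$ with $[u]_j=t-w$. There the left side of (15) is at least $\|v\|w/2>C_1\gamma r$, which is impossible. So we answer Right. Symmetrically, the run with the opposite $v$ answers Left if $[\bar x]_j\le t+w/2$.

If neither run gives an answer, answer Flat $H$ with $H=\{u:[u]_j=t\}$. To justify this, note that the two points $\bar x$ lie on opposite sides of $H$, each at distance more than $w/2$. Let $u\in Y'\cap H$, and write the least-norm element of $A_H(u)$ as
$$\zeta=g+\mu(u-o)/r-\tau e_j.$$
Here $g\in A(u)$, $\mu\ge0$, and $\mu=0$ unless $\|u-o\|=r$. Monotonicity and (15) give $\langle g,\bar x-u\rangle\le C\gamma r$ for both points $\bar x$. Choose the one with $\tau[\bar x-u]_j\ge|\tau|w/2$. If $\|u-o\|=r$, then $\langle u-o,u-\bar x\rangle\ge\|u-\bar x\|^2/2$. Consequently
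$$\frac{|\tau|w}2+\frac{\mu w^2}{8r}\le C\gamma r+2r\|\zeta\|.$$
So $\|g\|\le C_0(\|\zeta\|+\gamma)$ for a suitable $C_0$, as Flat asserts.

*Step 5: errors and price.* Use confidence $q=k+q_0$ at level $2^k\gamma$. Abort with Reject if the count in Step 3 is exceeded or if a prescribed choice is impossible. Neither happens while all measurements are correct. A comparison is then wrong with probability at most $2C_2\sum_k(k+1)2^{-k-q_0}$. Its expected price is at most
$$C\sum_{k\ge0}(k+1)(k+q_0)2^{-k}M/\gamma.$$

Run comparisons for every $j$ and every $t\in[o]_j+w\mathbb Z$ with $|t-[o]_j|\le2r$. There are at most $C$ of them, so a constant $q_0$ makes them all correct with probability at least $3/4$. If any answers Reject or Flat, report that answer.

Otherwise, in each coordinate the lowest threshold answers Right and the highest answers Left. Some consecutive pair therefore confines the zeros of $A'$ to an interval of length $5w$. Together these intervals form a box of diameter $r/8$. Choose $o'\in Y'$ in this box.

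If $\|o'-o\|\le5r/8$, the zeros of $A'$ are interior to $\mathbb B(o,r)$ and so are zeros of $A$. Report Child $o'$. If not, $A$ has no zero in $\mathbb B(o,r/2)$. Report Reject. □

We now prove $(\mathrm H_p)$. A candidate is certified by a reliable measurement with $\eta=\epsilon/6$ and $L=1$, and is accepted if $s\le\epsilon$. By (1), an accepted point has residual at most $\epsilon$. Every point with residual at most $\epsilon/6$ is accepted.

After a true Flat report, (2) gives $\operatorname{res}_A\le4C_0\gamma=\epsilon/6$ at the candidate. After a true Child report, Lemma 4 gives $\operatorname{res}_A\le15\gamma\le\epsilon/6$. So each true report that reaches the Finish step ends the algorithm with probability $1/T$. Let $F$ count such reports. Then $\mathbb E[F]\le T$.

Consider the quantity
$$\#\{\text{nodes on the stack that are not good}\}-\#\{\text{good nodes on the stack}\}-F.$$
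The root is good, so a true report lowers this quantity by one. A false report raises it by at most one. Its drift is therefore at most $-1/2$. The stack has height at most $CT$, so optional stopping bounds the expected number of iterations by $CT$.

By Proposition 2 and Lemmas 2–4, an iteration has expected price at most
$$\frac{CM}\gamma+\frac1T\cdot\frac{C(M^2+T)}\gamma\le\frac{CM}\gamma.$$
The total is at most $CTM/\gamma\le Cc_p/\epsilon$, and all batch parameters are at least $\epsilon/C$. This proves $(\mathrm H_p)$.

The same counts bound the expected number $n_p$ of batches. A measurement uses at most $CT^2$ batches, and a guarded run makes at most $2(n_{p-1}+T)$ trials in expectation. Thus $n_p\le T^C(n_{p-1}+1)$, and $n_d\le T^C$.

Finally, take $A=\phi+\mathrm N_X$ and $\epsilon=\Lambda_d(K)/K=\sqrt{c_d/K}$. We have $G\le\min\{1,\operatorname{res}_A\}$ and $N\le d$. So a batch and its flooding cause regret at most its $A$-price plus $CB$. Therefore
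$$\mathbb E[\mathrm{VR}_K]\le\frac{Cc_d}\epsilon+CBT^C+K\epsilon+1\le C\Lambda_d(K)+CB(\log K)^C.\qquad\square$$

## 5 Conclusions

For Lipschitz monotone aggregative games of fixed dimension $d$, with bounded-variance samples at the true aggregate, the minimax variational regret has order $\sqrt K(\log K)^{1-2^{-d}}$. The network contributes only an additive polylogarithmic term. Our algorithm reveals the players' strategies to one another, and we have not bounded its computation time or optimized its dependence on $d$. Under free sampling with several players, the exponent of the logarithm lies between $1-2^{-\max_im_i}$ and $1-2^{-d}$, and we leave its value open.

## References

[1] J. Lei, P. Yi, and L. Li, "Distributed no-regret learning for stochastic aggregative games over networks."

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Operations Research*, vol. 64, no. 3, pp. 680–704, 2016.

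[3] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *Conference on Learning Theory*, 2019.

[4] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, vol. 23, no. 5, 1994.

[5] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[6] S. Lee and D. Kim, "Accelerated algorithms for stochastic monotone inclusions with fixed queries," arXiv:2609.35631, 2026.

[7] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *Journal of Machine Learning Research*, vol. 25, 2024.

[8] A. Alacaoglu, "How to make the gradient mapping small for constrained stochastic min-max problems and beyond," arXiv:2609.08380, 2026.

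[9] K. Abe, K. Ariu, and P.-A. Wang, "Thompson sampling for learning in zero-sum games," arXiv:2610.18899, 2026.

[10] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

[11] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, vol. I. Springer, 2003.

[12] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, no. 1, 2010.

[13] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM Journal on Optimization*, vol. 23, no. 1, 2013.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
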